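# Optimal Scale-Free Classical Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one randomized measurement scheme can learn geometrically local Pauli operators at all length scales at once. Holographic shadows reach the sample complexity $d^k\,\mathrm{poly}(k)$ for Pauli strings of length $k$, in the limit of large local dimension $d$. We improve this scaling at every finite $d\ge2$ and prove matching lower bounds. For strings, the scaling $(d-1/d)^kf(k)$ is attainable at all lengths and positions if and only if $\sum_k k/f(k)<\infty$. For arbitrary Pauli operators spanning $k$ sites, the scaling $d^kf(k)$, with $f$ nondecreasing, is attainable if and only if $\sum_k \ln k/(kf(k))<\infty$. The optimal overheads are thus $k^{2+o(1)}$ and $(\log k)^{2+o(1)}$. The lower bounds cover all single-copy measurements, including adaptive ones.

## I. Introduction

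Classical shadow tomography [1] predicts many observables from one set of randomized measurements. The number of samples needed for a Pauli operator $P$ is governed by its squared shadow norm $\|P\|^2$, which depends on the measurement scheme. We study an open chain of $N$ qudits of dimension $d$. The *span* of $P$ is the length of the shortest interval containing its support, and $P$ is a *string* if its support is an interval.

For strings of length $k$, shallow circuits [2] give $\|P\|^2\sim kd^k$ once their depth is tuned to $k$ [3]. Monitored circuits treat all lengths together, but only at a critical measurement rate [4]. Zhang, Feng, Ippoliti and You [5] removed the tuning by using hierarchical circuits. Their main result, derived for holographic random tensor networks at large $d$, is
$$
\|P\|^2\simeq d^k\min(k,N-k)^{c\ln d}\tag{1}
$$
for strings of every length and position, with $c\approx2$ for the tilings they study. They also show that, in any scheme, some operator in each interval of $k$ sites has $\|P\|^2>d^k$.

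More is known when the support is given in advance. Ippoliti [6] found that locally scrambled GHZ measurements lower the base for strings to
$$\beta=d-1/d,$$
which is $3/2$ for qubits (see also Appendix A of [5]). Chen, Gong and Ye [7] proved that the qubit base is optimal on a known support. They also characterized single-copy Pauli estimation by a minimax problem, which is studied further in [8]. For one known length at an unknown position, Wu et al. [9] slide a block pattern along the chain and obtain $k\,(9/5)^k$ for qubits. Nie et al. [10] improved the prefactor and found the Clifford optimum of that architecture on a single block. These works do not determine the cost of knowing neither length nor position.

In this work we find that cost. Call a scaling $s(k)$ *attainable* for a class of operators if there is a constant $C$ such that, for every $N$, some scheme has $\|P\|^2\le C\,s(k)$ for all $k$ and all $P$ of span $k$ in the class. For an interval $A$, put
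$$
r_A=\beta^{|A|}\big/\max_{\operatorname{supp}P=A}\|P\|^2 .
$$

**Theorem 1 (strings).** *Let $d\ge2$.*

*(a) Every scheme satisfies, at every site $x$,*
$$\sum_{A\ni x}r_A\le d^2(d^2-1).\tag{2}$$
*The sum runs over intervals, and no smaller constant works for all $N$.*

*(b) If $q_A\ge0$ and $\sum_{A\ni x}q_A\le1$ for every $x$, an explicit scheme has $r_A\ge(1-1/d)\,q_A$ for every $A$.*

*(c) For positive $f$, the scaling $\beta^kf(k)$ is attainable for strings if and only if $\sum_k k/f(k)<\infty$.*

**Theorem 2 (all operators).** *Let $d\ge2$, and let $f$ be positive and nondecreasing. The scaling $d^kf(k)$ is attainable for all Pauli operators if and only if*
$$\sum_{k}\frac{\ln k}{k\,f(k)}<\infty.\tag{3}$$
*In that case $C$ can be chosen independent of $d$.*

In particular, a single scheme achieves, for all $d$, $N$ and $k$,
$$
\|P\|^2\le14\,k^2\ln^2(k+1)\,(d-1/d)^k\quad\text{for strings},\tag{4}
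$$
$$
\|P\|^2=O\big(d^k(\log k)^2(\log\log k)^2\big)\quad\text{for all operators of span }k\ge3.\tag{5}
$$
At fixed $d$, Eq. (4) is exponentially smaller than Eq. (1). Equation (5) replaces the polynomial overhead by a polylogarithmic one, and it allows arbitrary holes in the support.

The constructions are elementary. They combine the GHZ measurements of [6], random placement as in [9], and block measurements as in [11]. The main work lies in the lower bounds.

Section II reviews the Pauli learning rate and sets up a two-replica calculus. Section III proves Theorem 1, using tree circuits on random intervals. Section IV treats Theorem 2, using block circuits, and Sec. V concludes. The appendices contain the extension to adaptive protocols and the lower bound of Theorem 2.

## II. Review of Pauli estimation with classical shadows

### A. Pauli learning rate

Pauli operators are tensor products of the clock and shift operators $X^aZ^b$. Put $D=d^N$. Every measurement can be refined to one with rank-one effects. It is then described by its *prior ensemble* $\mathcal E$, the distribution of the snapshot $|\phi\rangle$ when the input is maximally mixed. On input $\rho$, the snapshot has law $D\langle\phi|\rho|\phi\rangle\,\mathcal E(d\phi)$. Following [5], define the Pauli learning rate and the squared shadow norm by
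$$
w(P)=\mathbb E_{\phi\sim\mathcal E}|\langle\phi|P|\phi\rangle|^2,\qquad\|P\|^2=1/w(P).
$$

We recall why this is the right quantity [7, 12]. Let $P\ne1$. If $\mathcal E$ is Pauli invariant, as all our schemes are, then $\hat o=\langle\phi|P|\phi\rangle/w(P)$ has mean $\operatorname{Tr}(\rho P)$ and second absolute moment $1/w(P)$ for every $\rho$. To see this, expand $D\rho=\sum_Q\operatorname{Tr}(\rho Q)Q^\dagger$. Invariance leaves only $Q=P$ in the first moment and only $Q=1$ in the second.

Conversely, for any measurement, an estimator that is unbiased on all states obeys $\mathbb E_{\mathcal E}[\hat o\,\langle\phi|P^\dagger|\phi\rangle]=1$. By Cauchy–Schwarz, its variance on the maximally mixed state is at least $1/w(P)$.

Learning rates average linearly when schemes are mixed. Our lower bounds hold for every ensemble of pure states, and Appendix A transfers them to adaptive protocols.

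### B. Two replicas

For an operator $Y$ on two replicas of the chain, write
$$\langle\!\langle Y\rangle\!\rangle=\mathbb E_{\phi\sim\mathcal E}\langle\phi\otimes\phi|Y|\phi\otimes\phi\rangle .$$
Let $F_i$ swap the replicas of site $i$, and let $F_A=\prod_{i\in A}F_i$. For sets $S\subseteq A$ define
$$
Q_{A,S}=\prod_{i\in S}\Big(1-\frac{F_i}d\Big)\prod_{i\in A\setminus S}\frac{F_i}d .
$$
On one site, $\sum_PP\otimes P^\dagger=dF$. This gives the standard weight-enumerator identity [12, 13]
$$
\sum_{\operatorname{supp}P=S}w(P)=d^{|A|}\langle\!\langle F_AQ_{A,S}\rangle\!\rangle.\tag{6}
$$

For the analysis only, imagine measuring both replicas of each site in a common Haar-random basis, as in cross-platform verification [14]. Set $y_i=1$ if the two outcomes agree and $y_i=0$ otherwise. The effects are
$$
E_i^1=\frac{1+F_i}{d+1}=\frac{F_i}d+\frac1{d+1}\Big(1-\frac{F_i}d\Big),\qquad E_i^0=\frac d{d+1}\Big(1-\frac{F_i}d\Big).\tag{7}
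$$
By construction both are separable between the replicas. They are proportional to the two extreme separable Werner states [15].

To a function $g$ of the record $y$ we associate $\hat g=\sum_yg(y)\prod_iE_i^{y_i}$, so that $\langle\!\langle\hat g\rangle\!\rangle=\mathbb E\,g(y)$. This operator acts only on the sites on which $g$ depends. If $g$ and $g'$ depend on disjoint sets of sites, then $\widehat{gg'}=\hat g\hat g'$. Both lower bounds use the following observation.

**Lemma 3.** *Let $g\ge0$ depend only on sites outside a region. Let $Y$ act on the two replicas of that region, and suppose that $\operatorname{Tr}[(\sigma\otimes\tau)Y]\ge0$ for all states $\sigma,\tau$. Then $\langle\!\langle\hat gY\rangle\!\rangle\ge0$.*

*Proof.* The operator $\hat g$ is a mixture of products $V\otimes V'$ with $V,V'\ge0$ acting outside the region. Tracing $V|\phi\rangle\langle\phi|$ and $V'|\phi\rangle\langle\phi|$ over the outside leaves two positive operators. So $\langle\!\langle\hat gY\rangle\!\rangle$ is a nonnegative combination of terms $\operatorname{Tr}[(\sigma\otimes\tau)Y]$. ∎

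## III. Tree Circuits on Random Intervals

### A. Construction

Let $q_A$ be as in Theorem 1(b). Increase the weights of single sites until $\sum_{A\ni x}q_A=1$ for all $x$. Subtracting these equations at $x$ and $x+1$ shows that the intervals ending at $x$ have the same total weight as those starting at $x+1$.

We partition the chain from left to right. At the first uncovered site, choose an interval starting there with probability proportional to $q_A$. By induction, the probability that a block starts at a given site is the total weight of the intervals starting there. Hence each $A$ is a block with probability $q_A$. This is the usual fractional coloring of an interval graph.

Apply independent Haar-random unitaries to all qudits, and then run a binary tree circuit on each block. Each node applies $|a,b\rangle\mapsto|a,b-a\rangle$, measures the second qudit, and passes the first one upward. The last qudit is measured in the Fourier basis. This is the tree geometry of [5], with fixed gates in place of random ones.

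### B. Pauli Learning Rate

On a block of $k$ sites, every vector of the measured basis is a Pauli translate of $d^{-1/2}\sum_a|a\rangle^{\otimes k}$. This GHZ state is stabilized by $\bigotimes_iX^aZ^{b_i}$ whenever $\sum_ib_i=0 \bmod d$. The choices with $a\ne0$ give $(d-1)d^{k-1}$ operators of full support.

By Eq. (6), local unitaries preserve the total learning rate of the $(d^2-1)^k$ operators of full support. Haar averaging shares that total equally among them. A string on $A$ therefore has
$$
w(P)\ge q_A\frac{(d-1)d^{k-1}}{(d^2-1)^k}=q_A\Big(1-\frac1d\Big)\beta^{-k}.
$$
This proves Theorem 1(b).

### C. Optimality

The snapshots are pure, so $\sum_Pw(P)=D$. Draw $P$ with probability $w(P)/D$ and let $\mathsf S$ be its support. The global swap fixes $\phi\otimes\phi$. Applying Eq. (6) to the whole chain and summing over the sites outside $A$ gives
$$
\Pr[\mathsf S\cap A=S]=\langle\!\langle Q_{A,S}\rangle\!\rangle.\tag{8}
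$$

A string on $A$ is the identity on all other sites. The next lemma shows that it suffices to look at a few of those sites. The definition of $r_A$ extends verbatim to arbitrary sets.

**Lemma 4.** *For disjoint sets of sites $A$ and $B$,*
$$r_A\le d^{2|B|}\Pr[A\subseteq\mathsf S,\ B\cap\mathsf S=\emptyset].$$

*Proof.* Let $\sigma,\tau$ be pure states on the complement $\bar A$. View their vectors as matrices $s,t$ with rows indexed by $B$. Since $s^\dagger t$ has rank at most $d^{|B|}$,
$$
\operatorname{Tr}(\sigma\tau)=|\operatorname{Tr}s^\dagger t|^2\le d^{|B|}\|s^\dagger t\|_2^2=d^{|B|}\operatorname{Tr}(\sigma_B\tau_B).
$$
By linearity, $Y=d^{|B|}F_B-F_{\bar A}$ satisfies the hypothesis of Lemma 3. By Eq. (7), $Q_{A,A}=\hat g$, where $g$ is a positive multiple of the indicator that $y$ vanishes on $A$. Bounding the smallest learning rate by the average and using Eq. (6), we obtain
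$$
r_A\le\langle\!\langle Q_{A,A}F_A\rangle\!\rangle=\langle\!\langle Q_{A,A}F_{\bar A}\rangle\!\rangle\le d^{|B|}\langle\!\langle Q_{A,A}F_B\rangle\!\rangle=d^{2|B|}\langle\!\langle Q_{A\cup B,A}\rangle\!\rangle .
$$
Equation (8) completes the proof. ∎

For an interval $A$, take $B$ to consist of its at most two neighbors. The event in Lemma 4 then says that $A$ is a connected component of $\mathsf S$. For different intervals containing $x$ these events are disjoint, and each implies $x\in\mathsf S$. A single-site purity is at least $1/d$, so
$$
\sum_{A\ni x}r_A\le d^4\Pr[x\in\mathsf S]=d^4\big(1-\langle\!\langle F_x\rangle\!\rangle/d\big)\le d^2(d^2-1).
$$

To see that the constant is sharp, measure consecutive pairs of sites in locally scrambled Bell bases [6]. An interval made of $m$ pairs has $w=(d^2-1)^{-m}$, and thus $r_A=(1-d^{-2})^m$. A site far from the ends lies in $m$ such intervals, and $\sum_mm(1-d^{-2})^m=d^2(d^2-1)$. This proves Theorem 1(a).

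### D. Results and Interpretation

Every site lies in at most $k$ intervals of length $k$. If $\sum_kk/f(k)$ converges, we may therefore take $q_A\propto1/f(|A|)$ in part (b). Conversely, the middle site of a chain of $2K-1$ sites lies in exactly $k$ intervals of each length $k\le K$. If $\beta^kf(k)$ is attainable, part (a) gives $\sum_{k\le K}k/f(k)\le Cd^2(d^2-1)$ for all $K$. This proves Theorem 1(c).

For example, $f=k^2(\log k)^{1+\epsilon}$ is attainable for every $\epsilon>0$, while $f=k^2\log k$ is not. Since $\sum_k1/(k\ln^2(k+1))<3.5$, the tree scheme satisfies Eq. (4) with $7$ in place of $14$.

Equation (2) plays the role of Kraft's inequality: each site has a fixed budget, shared by all intervals through it. It determines the cost of any list of accuracy requirements.

**Corollary 5.** *Fix a family of intervals with accuracies $\epsilon_A\le1/12$, and put*
$$\Lambda=\max_x\sum_{A\ni x}\beta^{|A|}\epsilon_A^{-2},$$
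*where the sum runs over the family. Let $M$ be the least number of copies with which an adaptive single-copy protocol estimates each string on each $A$ to accuracy $\epsilon_A$, with probability at least $2/3$ per string, for every state. Then*
$$\frac{\Lambda}{162\,d^2(d^2-1)}\le M\le\lceil6\Lambda\rceil .$$

*Proof.* For the upper bound, take $q_A=\beta^{|A|}\epsilon_A^{-2}/\Lambda$ and apply Chebyshev's inequality. For the lower bound, combine Eq. (2) with Appendix A. ∎

Thus, at fixed $d$ and accuracy, strings of one length $k\le N/2$ at an unknown position cost $\Theta(k\beta^k)$ copies. At the optimal base, the factor $k$ lost by sliding cannot be avoided.

Theorem 1(c) extends to operators of full support on boxes in a $\nu$-dimensional lattice. For a box $A\ni x$, let $B$ contain the at most $2\nu$ sites just outside $A$ on the coordinate lines through $x$. The events of Lemma 4 are again disjoint, so $\sum_{A\ni x}r_A\le d^{4\nu}$. In the other direction, choose a shape $\mathbf k$ at random and run the tree circuit on a uniformly shifted tiling by that shape. The scaling $\beta^{k_1\cdots k_\nu}f(\mathbf k)$ is therefore attainable if and only if $\sum_{\mathbf k}k_1\cdots k_\nu/f(\mathbf k)<\infty$.

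## IV. Block Circuits

GHZ measurements rely on the absence of holes in the support. We now treat all Pauli operators. The sum of $(\ln k)/k$ over $2^{2^{n-1}}<k\le2^{2^n}$ is of order $4^n$. For nondecreasing $f$, condition (3) is therefore equivalent to
$$
Z=\sum_{n\ge3}\frac{4^n}{f(2^{2^{n-1}})}<\infty.\tag{9}
$$

### A. Construction

With probability $1/2$, cut every bond. Otherwise choose a level $n\ge3$, with overall probability $q_n=4^n/(2Zf(2^{2^{n-1}}))$, and put $\ell=2^n$. Label bonds by integers, with bond $j$ to the right of site $j$. Mark zones of $2\ell$ consecutive bonds, repeated with period $3\ell$ and shifted uniformly at random. In each zone, independently cut one uniformly chosen bond. Consecutive cuts are more than $\ell$ and less than $5\ell$ apart.

The cuts divide the chain into blocks, and each block is measured in an independent Haar-random basis. For prime $d$, random Clifford bases give the same learning rates.

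### B. Pauli Learning Rate

A block of $b$ sites contributes the factor $1/(d^b+1)$ if $P$ acts on it, and $1$ otherwise. Let $P$ be supported in $(i,j]$ with $k=j-i>16$. Choose $n$ with $2^{2^{n-1}}<k\le2^{2^n}$. Then $2\ell\le k\le2^\ell$.

At this level, bonds $i$ and $j$ both lie in zones with probability at least $1/3$, and those zones are distinct. Both bonds are therefore cut with probability at least $1/(12\ell^2)$. In that event $(i,j]$ is a union of at most $k$ blocks, each longer than $\ell$. Hence
$$
w(P)\ge\frac{q_n}{12\ell^2}\,d^{-k}\exp(-kd^{-\ell})\ge\frac{d^{-k}}{24eZf(k)} .
$$
For $k\le16$, the fully cut chain gives $w(P)\ge\frac12(d+1)^{-k}\ge\frac12(2/3)^{16}d^{-k}$.

This proves the "if" part of Theorem 2, with a constant independent of $d$. Only levels with $\ell<2\log_2N$ were used, so blocks of $O(\log N)$ qudits suffice. An equal mixture of this scheme and the tree scheme gives Eqs. (4) and (5).

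### C. Optimality

Let $U_j=F_{\{1,\dots,j\}}$, so that $U_iU_j=F_{(i,j]}$ for $i\le j$. For an interval $c$ define
$$
\bar U_c=\frac1{|c|}\sum_{j\in c}U_j,\qquad\Gamma_c=\bar U_c^2 .
$$
The operator $\Gamma_c$ acts only on $c$. Its expectation is the mean purity of a subinterval of $c$, which for block states behaves like the squared density of cuts.

In outline, the lower bound shows that every scheme faces the tradeoff of the block circuit. Learning operators of span $k$ at a rate near $d^{-k}$ requires low entanglement at both endpoints. It also requires snapshots that look maximally mixed on lengths $\ell\sim\log k$. The next lemma says that such snapshots have cut density $O(1/\ell)$, so each endpoint costs a factor $\log k$.

**Lemma 6.** *Let $\ell\ge2$ be an integer and let $s$ be an interval of $\ell^{63}$ sites. There is an operator $T_s=\sum_Sa_SF_S$, where $S$ runs over subsets of $s$ of size at most $2\ell$, with the following properties. The $a_S$ are real, $\sum_S|a_S|\le\ell^{42}$, and the normalized trace of $T_s$ is at most $\ell^{-2}$. With $\kappa=10^4$, all states $\sigma,\tau$ on $s$ satisfy*
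$$
\operatorname{Tr}[(\sigma\otimes\tau)\Gamma_s]\le\kappa\big(\ell^{-2}+\operatorname{Tr}[(\sigma\otimes\tau)T_s]\big).\tag{10}
$$

Appendix C proves the lemma. Appendix B shows that the scales $\ell=2^n$ draw on a common budget, which gives the "only if" part of Theorem 2. In particular, the overhead $(\log k)^2(\log\log k)^{1+\epsilon}$ is attainable for every $\epsilon>0$, while $(\log k)^2\log\log k$ is not.

## V. Conclusion

We have characterized the sample complexity scalings that one measurement scheme can achieve at all lengths and positions. Strings admit the base $d-1/d$, with overhead $k^{2+o(1)}$. General operators require the base $d$, with overhead $(\log k)^{2+o(1)}$. In both cases the convergence of an explicit series separates the attainable overheads from the others, and random partitions of the chain attain all of them.

The lower bounds match at each fixed $d$, and we have not optimized their dependence on $d$. The lower bound of Theorem 2 is asymptotic and takes effect only at very large lengths. Finding the best schemes at experimentally relevant lengths, and extending Theorem 2 to higher dimensions, remain open.

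## Appendix A: Adaptive protocols

The following is the standard two-point argument (compare [7]).

*Suppose that a protocol measures $M$ copies one at a time, adaptively. Suppose that, for each $P\neq1$ in some set and every state, it estimates $\operatorname{Tr}(\rho P)$ to accuracy $\epsilon_P\le1/12$ with probability at least $2/3$. Then there is one ensemble with $w(P)\ge1/(162M\epsilon_P^2)$ for all these $P$.*

Refine all effects to rank one, and let $\phi_t$ be the snapshot in round $t$. The ensemble is the law of $\phi_t$ on the maximally mixed input, with $t$ uniform.

If $P^2\propto1$, choose the phase of $P$ to make it Hermitian. In the state $[1+3\epsilon_P(P+P^\dagger)]/D$, the expectation of $P$ is $3\epsilon_P$ or $6\epsilon_P$. The transcripts for this state and for $1/D$ thus have total variation distance at least $1/3$.

Their likelihood ratio is $\prod_t(1+u_t)$, where $u_t=6\epsilon_P\operatorname{Re}\langle\phi_t|P|\phi_t\rangle$. Under $1/D$, each $u_t$ has mean zero and $|u_t|\le1/2$. Since $-\ln(1+u)\le-u+u^2$ in this range, the relative entropy is at most $36\epsilon_P^2Mw(P)$. By Pinsker's inequality it is at least $2/9$, which proves the claim.

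## Appendix B: Optimality of the logarithmic overhead

Suppose that $d^kf(k)$ is attainable. Multiplying $f$ by a constant, we may assume $C=1$ and $f\ge1$. All two-replica operators in this appendix are real polynomials in the commuting swaps, so products of positive ones are positive.

### 1. A reference distribution

Let $\mathbb E_0$ denote expectation over independent bits with $\Pr[y_i=1]=1/d$. Then $\mathbb E_0g$ is the normalized trace of $\hat g$. If $g\ge0$ depends only on an interval $A$, we claim that
$$
\langle\!\langle\hat gF_A\rangle\!\rangle\ge\mathbb E_0g\,/f(|A|).\tag{B1}
$$
Indeed, Eq. (7) writes $\hat g$ as a nonnegative combination of the $Q_{A,S}$. Every $P$ supported in $A$ has $w(P)\ge d^{-|A|}/f(|A|)$. So Eq. (6) gives
$$\langle\!\langle F_AQ_{A,S}\rangle\!\rangle\ge d^{-2|A|}(d^2-1)^{|S|}/f(|A|),$$
and $d^{-2|A|}(d^2-1)^{|S|}$ is the normalized trace of $Q_{A,S}$.

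The operator of Lemma 6 is $T_s=\hat t_s$, where $t_s=\sum_Sa_S\prod_{i\in S}((d+1)y_i-1)$. This function satisfies
$$|t_s|\le\ell^{42}d^{2\ell},\qquad\mathbb E_0t_s\le\ell^{-2}.$$

### 2. A hierarchy of cells

Let $\Delta$ be the least power of two with $\Delta\ge d$. Fix $m_*$, and for $1\le m\le m_*$ put
$$
\ell_m=2^m,\qquad\lambda_m=\Delta^{\ell_m},\qquad K_m=\lambda_m^{301},\qquad N=2K_{m_*}.
$$
Divide the chain into consecutive *cells of level $m$*, each of length $\lambda_m^{250}$. All these lengths are powers of two, so the partitions are nested.

For a cell $c$ of level $m$ and $\ell\in\{\ell_1,\dots,\ell_m\}$, let $\bar t_{c,\ell}$ be the average of $t_s$ over the intervals $s$ of length $\ell^{63}$ that tile $c$. Each term is at most $\lambda_m^{44}$ in absolute value. Call $c$ *typical* if $\bar t_{c,\ell}\le2\ell^{-2}$ for all these $\ell$.

Under the reference distribution the terms are independent. By Chebyshev's inequality, $c$ is atypical with probability at most
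$$m\,\ell_m^4\,\lambda_m^{88}\,\ell_m^{63}\,\lambda_m^{-250}\le\lambda_m^{-94}.$$

Let $G_c^-$ be the indicator that the $\lambda_m^{50}$ cells of level $m$ immediately to the left of $c$ exist and are all typical. Define $G_c^+$ in the same way on the right, and put
$$
\gamma_n^\pm=\operatorname*{avg}_{c\text{ of level }n}\langle\!\langle\hat G_c^\pm\,\Gamma_c\rangle\!\rangle .
$$

### 3. Lower bound at each level

Take cells $c<c'$ of level $n$ with exactly $\lambda_n^{50}$ cells between them. The function $g=G_c^+=G_{c'}^-$ has $\mathbb E_0g\ge1-\lambda_n^{-44}\ge1/2$. For $i\in c$ and $j\in c'$, the interval $(i,j]$ contains the intermediate cells and has length at most $K_n$. Averaging Eq. (B1) over $i$ and $j$ gives
$$
\frac1{f(K_n)}\le2\langle\!\langle\hat g\,\bar U_c\bar U_{c'}\rangle\!\rangle\le\langle\!\langle\hat G_c^+\Gamma_c\rangle\!\rangle+\langle\!\langle\hat G_{c'}^-\Gamma_{c'}\rangle\!\rangle .
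$$
The number of such pairs is at least half the number of cells. Hence
$$
1/f(K_n)\le2(\gamma_n^++\gamma_n^-).\tag{B2}
$$

### 4. Upper bound on the sum over levels

We show that
$$
\sum_{n\le m_*}\ell_n^2\,\gamma_n^-\le6\kappa.\tag{B3}
$$
The same proof applies to $\gamma_n^+$. Define
$$H_c=G_c^-\prod_{c'\supsetneq c}(1-G_{c'}^-),$$
where the product runs over cells of higher level. This function depends only on sites outside $c$, and
$$G_c^-\le\sum_{c'\supseteq c}H_{c'}\le1.$$
Let $p_m$ be the average of $\mathbb E H_c$ over the cells of level $m$. The second inequality gives $\sum_mp_m\le1$. The first gives
$$
\gamma_n^-\le\sum_{m\ge n}\ \operatorname*{avg}_{c'\text{ of level }m}\Big\langle\!\!\Big\langle\hat H_{c'}\operatorname*{avg}_{c\subseteq c'\text{ of level }n}\Gamma_c\Big\rangle\!\!\Big\rangle.\tag{B4}
$$

Fix $m\ge n$ and put $\ell=\min(\ell_m,\ell_n^2)$. The intervals $s$ of length $\ell^{63}$ tile every cell $c$ of level $n$. By convexity of the square, $\Gamma_c\le\operatorname{avg}_{s\subseteq c}\Gamma_s$. Now apply Lemma 3 with $g=H_{c'}$ and $Y=\kappa(\ell^{-2}+T_s)-\Gamma_s$, as Lemma 6 permits. The bracket in Eq. (B4) is then at most
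$$
\kappa\,\mathbb E\big[H_{c'}(\ell^{-2}+\bar t_{c',\ell})\big]\le3\kappa\ell^{-2}\,\mathbb EH_{c'}+\kappa\lambda_m^{44}\Pr[G_{c'}^-=1,\ c'\text{ atypical}].
$$

In any record, the atypical cells with $G_{c'}^-=1$ are preceded by disjoint runs of $\lambda_m^{50}$ typical cells. They therefore form at most a fraction $\lambda_m^{-50}$ of the cells of level $m$. Using $\ell^{-2}\le\ell_m^{-2}+\ell_n^{-4}$ and $\sum_{n\le m}\ell_n^2\le\frac43\ell_m^2$, we get
$$
\sum_n\ell_n^2\gamma_n^-\le\kappa\sum_n\ell_n^2\sum_{m\ge n}\Big[3p_m\ell_m^{-2}+3p_m\ell_n^{-4}+\lambda_m^{-6}\Big]\le\kappa(4+1+1).
$$
This proves Eq. (B3).

Equations (B2) and (B3) give $\sum_{n\le m_*}4^n/f(K_n)\le24\kappa$ for every $m_*$. Moreover, $K_n\le2^{2^{n+n_0}}$ for an integer $n_0$ that depends only on $d$. Since $f$ is nondecreasing, Eq. (9) follows. This completes the proof of Theorem 2, given Lemma 6.

## Appendix C: Derivation of Lemma 6

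Here $\|\cdot\|$ denotes the vector or operator norm. Operators on a subsystem are extended by the identity.

### 1. The test operator

Divide $s$ into $\ell^2$ consecutive *groups* $u$, each made of $\ell^{60}$ *blocks* $b$ of $\ell$ sites. A block has at most $\ell^2$ subintervals $B$, counting the empty one. Define
$$
W_b=\frac1{2\ell^2}\sum_{B\subseteq b}\big(F_B-d^{-|B|}\big),\qquad W_u=\operatorname*{avg}_{b\subseteq u}W_b,\qquad T_s=\ell^{40}\sum_uW_u^2 .
$$
The coefficients of $W_b$ have absolute sum at most $1$. This gives $\|W_b\|\le1$ and the stated bounds on $|S|$ and $\sum|a_S|$. The $W_b$ are traceless and act on disjoint blocks, so $T_s$ has normalized trace at most $\ell^{42-60}\le\ell^{-2}$.

Fix $\sigma$ and $\tau$, put $\theta=\operatorname{Tr}[(\sigma\otimes\tau)T_s]\ge0$, and let $|\sigma\rangle$ purify $\sigma$.

### 2. Filters

We first extract the part of $\sigma$ that is locally maximally mixed. Define $R_u\ge0$ on group $u$ by $\operatorname{Tr}(\eta R_u)=\operatorname{Tr}[(\eta\otimes\sigma)W_u^2]$ for all $\eta$, and let
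$$h_u=(1+\ell^{40}R_u)^{-1}.$$
These are commuting positive contractions, with $1-h_u\le\ell^{40}R_u$ and $h_uR_uh_u\le\ell^{-40}$. Since $W_u$ is symmetric in the replicas,
$$
\sum_u\operatorname{Tr}[\tau(1-h_u)]\le\theta,\qquad\big\|W_u\,(h_u|\sigma\rangle\otimes|\sigma\rangle)\big\|\le\ell^{-20}.\tag{C1}
$$

On three replicas, terms from different blocks commute, so $\|[W_u^{12},W_u^{23}]\|\le2\ell^{-60}$. Hence $\|[W_u^{12},(W_u^{23})^2]\|\le4\ell^{-60}$. Taking the expectation of replica 3 in $\sigma$ gives $\|[W_u,1\otimes R_u]\|\le4\ell^{-60}$. The resolvent identity then gives $\|[W_u,1\otimes h_u]\|\le4\ell^{-20}$.

Fix groups $u<v$ and put $|\xi\rangle=h_uh_v|\sigma\rangle$. The contraction $h_v\otimes h_v$ commutes with $W_u$, and $h_u\otimes h_u$ commutes with $W_v$. So Eq. (C1) and the commutator bound give
$$
\|W_u|\xi\otimes\xi\rangle\|\le5\ell^{-20},\qquad\|W_v|\xi\otimes\xi\rangle\|\le5\ell^{-20}.\tag{C2}
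$$

### 3. Purities of the filtered state

Write $\xi_J$ for the reduction of $|\xi\rangle\langle\xi|$ to $J$, which has trace at most $1$. Write $\langle\cdot\rangle$ for expectation in $|\xi\otimes\xi\rangle$. For blocks $b\subseteq u$ and $b'\subseteq v$, and subintervals $B\subseteq b$ and $B'\subseteq b'$,
$$
\operatorname{Tr}\xi_{B\cup B'}^2\le\big\langle(F_B-d^{-|B|})F_{B'}\big\rangle+d^{-|B|}\big\langle F_{B'}-d^{-|B'|}\big\rangle+d^{-|B|-|B'|}.
$$
Both expectations are nonnegative, because the operators in them are nonnegative combinations of terms $P\otimes P^\dagger$. Bounding each by its sum over all subintervals gives
$$
\operatorname{Tr}\xi_{B\cup B'}^2\le d^{-|B|-|B'|}+\delta_{bb'},\qquad\delta_{bb'}=2\ell^2\Big(\langle W_{b'}\rangle+\sum_{B'\subseteq b'}\langle W_bF_{B'}\rangle\Big).\tag{C3}
$$
By Eq. (C2), the average of $\delta_{bb'}$ over $b$ and $b'$ is at most $20\ell^{-16}$.

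### 4. Almost orthogonality

We claim that, for any regions $J$ and $J'$,
$$
\big\|\xi_J^{1/2}\xi_{J'}^{1/2}\big\|\le\big(\operatorname{Tr}\xi_{J\setminus J'}^2\big)^{1/8}.\tag{C4}
$$
Let $|z\rangle$ be a unit vector on $J'$. Its reduction $z_{J\cap J'}$ is at most the identity, so
$$\langle z|\xi_J|z\rangle=\operatorname{Tr}_{J\cap J'}(\xi_Jz_{J\cap J'})\le\xi_{J\setminus J'}.$$
Thus $\|\xi_J^{1/2}|z\rangle\langle z|\|\le\|\xi_{J\setminus J'}\|^{1/2}$. The operator $\xi_{J'}$ is a nonnegative combination of such projectors, with total weight at most $1$. Therefore
$$
\big\|\xi_J^{1/2}\xi_{J'}^{1/2}\big\|^2=\big\|\xi_J^{1/2}\xi_{J'}\xi_J^{1/2}\big\|\le\big\|\xi_J^{1/2}\xi_{J'}\big\|\le\|\xi_{J\setminus J'}\|^{1/2},
$$
which implies Eq. (C4). By taking adjoints, the same bound holds with $J'\setminus J$.

Consider the $\ell^2$ intervals $J=(i,j]$ with $i\in b$ and $j\in b'$. For two of them, both set differences have the form $B\cup B'$. The larger difference has at least $(|i-i'|+|j-j'|)/2$ sites. Equations (C3) and (C4) give
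$$
\big\|\xi_J^{1/2}\xi_{J'}^{1/2}\big\|\le2^{-(|i-i'|+|j-j'|)/16}+\delta_{bb'}^{1/8}.
$$

We now use almost orthogonality in the manner of Cotlar and Stein [16]. The norm of $\sum_J\xi_J$ equals that of the block matrix $(\xi_J^{1/2}\xi_{J'}^{1/2})_{J,J'}$, which is at most the largest row sum of the norms of its entries. Since $\sum_{a\in\mathbb Z}2^{-|a|/16}<47$,
$$\Big\|\sum_J\xi_J\Big\|\le47^2+\ell^2\delta_{bb'}^{1/8}.$$
Take the expectation in $\tau$ and average over $b$ and $b'$. Jensen's inequality yields
$$
\operatorname*{avg}_{i\in u,\ j\in v}\operatorname{Tr}\big(\xi_{(i,j]}\tau_{(i,j]}\big)\le(47^2+20^{1/8})\,\ell^{-2}\le2211\,\ell^{-2}.\tag{C5}
$$

### 5. Removing the filters

Let $J=(i,j]$ with $i\in u$ and $j\in v$. The operator $\Pi_{uv}=\prod_{u<u'<v}h_{u'}$ acts inside $J$. By Eq. (C1),
$$
\big\|\tau_J^{1/2}(1-\Pi_{uv})\big\|^2\le\operatorname{Tr}[\tau(1-\Pi_{uv})^2]\le\sum_{u'}\operatorname{Tr}[\tau(1-h_{u'})]\le\theta .
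$$
Decompose
$$|\sigma\rangle=|\xi\rangle+(1-\Pi_{uv})(1-h_uh_v)|\sigma\rangle+\Pi_{uv}(1-h_uh_v)|\sigma\rangle .$$
Since $\operatorname{Tr}(\sigma_J\tau_J)=\|\tau_J^{1/2}|\sigma\rangle\|^2$, we obtain
$$
\operatorname{Tr}(\sigma_J\tau_J)\le3\Big[\operatorname{Tr}(\xi_J\tau_J)+\theta+\langle\sigma|\Pi_{uv}(1-h_u)|\sigma\rangle+\langle\sigma|\Pi_{uv}(1-h_v)|\sigma\rangle\Big].\tag{C6}
$$
The last two terms telescope:
$$\sum_{v:\,v>u}\Pi_{uv}(1-h_v)\le1,\qquad\sum_{u:\,u<v}\Pi_{uv}(1-h_u)\le1.$$
Their total over all pairs $u<v$ is therefore at most $2\ell^2$.

Finally, $\operatorname{Tr}[(\sigma\otimes\tau)\Gamma_s]$ is the average of $\operatorname{Tr}(\sigma_J\tau_J)$ over all $i,j\in s$, where $J$ is the interval between them. Pairs within one group form a fraction $\ell^{-2}$ of all pairs, and each contributes at most $1$. For the other pairs we use Eqs. (C5) and (C6). This gives
$$
\operatorname{Tr}[(\sigma\otimes\tau)\Gamma_s]\le\ell^{-2}+3\cdot2211\,\ell^{-2}+3\theta+12\,\ell^{-2}\le10^4(\ell^{-2}+\theta),
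$$
which is Eq. (10). ∎
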